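# The Generalized Proximal Point Algorithm with Relaxation Factor Two and its Sharp Nonergodic Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the generalized proximal point algorithm (PPA) at the critical relaxation factor 2, which includes the Peaceman–Rachford splitting method (PRSM). Assuming that a solution exists, we determine the exact dimension-free worst-case order of the last iterate in three cases. For PRSM with one strongly monotone operator and one subdifferential, the resolvent point of the strongly monotone operator has error of order $n^{-1/4}$. If the strongly monotone operator is also a subdifferential, the order is $n^{-1/2}\ln n$, and the logarithm is necessary. For a single convex function, the gap in the Moreau envelope at the last resolvent point has order $n^{-2/3}$. Equivalently, $n$ gradient steps of size $2/L$ followed by one of size $1/L$ leave a worst-case gap of order $n^{-2/3}$ on $L$-smooth convex functions.

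**Key words:** Convex Optimization, Proximal Point Algorithm, Peaceman–Rachford Splitting, Nonergodic Convergence Rate

## 1 Introduction

Let $T$ be a maximal monotone operator on a real Hilbert space $\mathcal H$. For $\lambda>0$, write $J_\lambda^T=(I+\lambda T)^{-1}$, $R_\lambda^T=2J_\lambda^T-I$ and $T_\lambda=(I-J_\lambda^T)/\lambda$. To find a zero $v$ of $T$, Corman and Yuan [5] study the generalized PPA $v_{n+1}=\gamma J_\lambda^Tv_n+(1-\gamma)v_n$. At $\gamma=2$ it becomes

$$v_{n+1}=R_\lambda^Tv_n. \tag{1}$$

For $0\in Au+Bu$, with $A$ and $B$ maximal monotone, the corresponding method is PRSM [10]:

$$v_{n+1}=R_\lambda^AR_\lambda^Bv_n,\qquad u_n=J_\lambda^Bv_n. \tag{2}$$

Taking $A=0$ or $B=0$ recovers (1). We always assume that the iteration has a fixed point $v$, and we put $u=J_\lambda^Bv$ and $D=\|v_0-v\|$. When $B$ is $\mu$-strongly monotone, we put $\kappa=\lambda\mu>0$. A *subdifferential* means that of a closed proper convex function.

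In [5], the failure of (1) is illustrated by a planar rotation. Under an assumption excluding this example, an ergodic rate is proved, and the existence of a nonergodic rate is left open. Strong monotonicity of $B$ gives $u_n\to u$ in (2) (see [4, 10]), but by itself it gives no dimension-free rate.

**Example 1.** Let $(Sz)(t)=z(t+1)$ be the shift on $\ell^2(\mathbb N)$, where $\mathbb N=\{0,1,\dots\}$, and let $\mathbf e_k$ be the unit vectors. Take $\lambda=1$, $R_1^A=-S$ and $B=\partial(\frac\kappa2\|\cdot\|^2+\iota_{\mathbb R\mathbf e_0})$, where $\iota$ denotes an indicator function. From $v_0=\mathbf e_n$ we get $v_n=\mathbf e_0$, so $\|u_n-u\|=D/(1+\kappa)$.

Both examples use an operator that is not a subdifferential. This suggests our question: *how much rotation can the reflected resolvent of a convex function imitate during $n$ iterations, and what does this cost the last iterate?*

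We show that for $T=\partial\theta$ the orbit of (1) moves at most diffusively:

$$\|v_{n+2j}-v_n\|^2\le \frac{11j}{n+1}D^2.$$

Conversely, a convex function can imitate a shift on suitable orbits that move this slowly. These facts and their variants for (2) give the following orders. Each is proved from above and from below.

| Case | Assumptions | Error | Worst-case order |
|---|---|---|---|
| 1 | $A$ a subdifferential, $B$ strongly monotone | $\Vert u_n-u\Vert$ | $n^{-1/4}$ |
| 2 | in addition, $B$ a subdifferential | $\Vert u_n-u\Vert$ | $n^{-1/2}\ln n$ |
| 3 | scheme (1) with $T=\partial\theta$ | $\Vert T_\lambda(J_\lambda^Tv_n)\Vert$ | $n^{-1/3}$ |

Here $D$, $\lambda$ and $\mu$ are fixed and the dimension is unrestricted. No smoothness or restriction on $\lambda$ is required.

We briefly review earlier results. The closest is due to Davis and Yin [6, Theorem 2.1]. In Case 2 they obtain distance $o(n^{-1/2})$ for the best iterate and $O(n^{-1/2})$ for the average. Their last-iterate estimate, $o(n^{-1/4})$, requires $\gamma<2$, and they ask whether the best-iterate rate extends to the whole sequence. At $\gamma=2$ we show that it fails by exactly a logarithm. The pointwise rates of Monteiro and Sim [12] cover $\gamma=2$ when both operators are strongly monotone. The linear rates in [3, 7, 10] need a Lipschitz-type condition as well as strong monotonicity. The sharp objective bounds of [11, 17] concern relaxation factors below 2, and the exact constant-step analyses of gradient descent in [9, 14] concern steps below $2/L$. We know of no earlier determination of the three orders above.

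Several ingredients are classical. Lemma 2.2 is a three-point inequality from the theory of cyclically monotone operators [1]. Lemma 2.4 uses max-affine interpolation [13, 16], and it is motivated by the factorization of a rotation into two reflections. Comparing an iterate with averages over growing windows is familiar from subgradient methods [15], where logarithmic losses also occur [8].

Section 2 develops the tools, Sections 3–5 treat the three cases, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Normalization and duality

Let $b=(v-u)/\lambda$, so that $b\in Bu$ and $-b\in Au$. Then $(v_n-v)$ is an orbit of (2), with parameter 1, for the operators $\lambda(A(u+\cdot)+b)$ and $\lambda(B(u+\cdot)-b)$. This transformation preserves subdifferentials and turns the modulus $\mu$ into $\kappa$. In all proofs we therefore assume

$$\lambda=1,\qquad u=v=0,\qquad 0\in A0\cap B0,$$

and we omit the subscript of $J$ and $R$. One iteration reads

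$$v_k=u_k+b_k,\qquad w_k:=u_k-b_k=y_k+a_k,\qquad v_{k+1}=y_k-a_k, \tag{3}$$

with $b_k\in Bu_k$ and $a_k\in Ay_k$.

For $\check A=(-I)\circ A^{-1}\circ(-I)$ we have

$$R^{\check A}(w)=R^A(-w),\qquad R^{B^{-1}}=-R^B. \tag{4}$$

Hence $(\check A,B^{-1})$ generates the same sequence $(v_k)$, with $u_k$ and $b_k$ exchanged. If $A=\partial g$, then $\check A=\partial(g^*\circ(-I))$.

### 2.2 Some preliminary properties

Define the nonnegative numbers

$$\alpha_i=\langle a_i,y_i\rangle,\quad \beta_i=\langle b_i,u_i\rangle,\quad d_{il}=\langle a_i-a_l,y_i-y_l\rangle+\langle b_i-b_l,u_i-u_l\rangle .$$

**Lemma 2.1** *The quantities $\|v_k\|$ and $\|v_{k+l}-v_k\|$ are nonincreasing in $k$, and*

$$\sum_{k\ge0}(\alpha_k+\beta_k)\le \frac{D^2}4,\qquad \sum_{k\ge0}d_{i+k,l+k}\le D^2. \tag{5}$$

*If $B$ is $\kappa$-strongly monotone, then also*

$$4\kappa\sum_{k\ge0}\|u_k\|^2\le D^2,\qquad 4\kappa\sum_{k\ge n}\|u_{k+l}-u_k\|^2\le\|v_{n+l}-v_n\|^2. \tag{6}$$

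**Proof** By (3),

$$4(\alpha_i+\beta_i)=\|v_i\|^2-\|v_{i+1}\|^2,\qquad 4d_{il}=\|v_i-v_l\|^2-\|v_{i+1}-v_{l+1}\|^2.$$

Sum these identities and use $\|v_i-v_l\|\le2D$. □

**Lemma 2.2** *If $A$ is a subdifferential, then $-d_{il}\le\langle a_i,y_l\rangle\le\alpha_i+\alpha_l$. If $B$ is a subdifferential, then $-d_{il}\le\langle b_i,u_l\rangle\le\beta_i+\beta_l$.*

**Proof** Let $A=\partial g$. Since $0$ minimizes $g$,

$$\langle a_i,y_l-y_i\rangle\le g(y_l)-g(y_i)\le g(y_l)-g(0)\le\alpha_l.$$

This is the upper bound. For the lower bound, apply it to $\langle a_l,y_i\rangle$ in

$$\langle a_i,y_l\rangle=\alpha_i+\alpha_l-\langle a_l,y_i\rangle-\langle a_i-a_l,y_i-y_l\rangle.$$

The proof for $B$ is the same. □

We can now prove the diffusive estimate. What matters is that it is linear in $j$, whereas the triangle inequality would give $j^2$.

**Proposition 2.3** *If $A$ and $B$ are subdifferentials, then for all $n,j\ge0$,*

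$$(n+1)\|v_{n+2j}-v_n\|^2\le 11jD^2+8\min\Big\{\sum_k\|u_k\|^2,\ \sum_k\|b_k\|^2\Big\}.$$

**Proof** By (4), it suffices to prove the bound with $\sum_k\|u_k\|^2$. Put $H_{il}=\langle v_i,v_l\rangle-2\langle u_i,u_l\rangle$. Since $v_l=2u_l-w_l$, relation (3) gives

$$H_{i+1,l}=2\langle b_{i+1},u_l\rangle-\langle y_i-a_i,y_l+a_l\rangle.$$

By the symmetry of $H$ and Lemma 2.2,

$$\begin{aligned}\tfrac12(H_{i+1,l}-H_{i,l+1})&=\langle a_i,y_l\rangle-\langle a_l,y_i\rangle+\langle b_{i+1},u_l\rangle-\langle b_{l+1},u_i\rangle\\&\le\alpha_i+\alpha_l+\beta_{i+1}+\beta_l+d_{il}+d_{i,l+1}.\end{aligned}$$

Thus (5) gives $\sum_{k=0}^n(H_{i+k+1,l+k}-H_{i+k,l+k+1})\le5D^2$. Adding this over $i=0,\dots,j-1$, with $l=2j-1-i$, yields

$$\sum_{k=0}^n(H_{k+j,k+j}-H_{k,k+2j})\le5jD^2.$$

Now write

$$\begin{aligned}\|v_{k+2j}-v_k\|^2={}&\big(\|v_k\|^2-2\|v_{k+j}\|^2+\|v_{k+2j}\|^2\big)+2(H_{k+j,k+j}-H_{k,k+2j})\\&+4\big(\|u_{k+j}\|^2-\langle u_k,u_{k+2j}\rangle\big).\end{aligned}$$

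The first term is at most $\|v_k\|^2-\|v_{k+j}\|^2$. Summed over $k=0,\dots,n$, the three terms contribute at most $jD^2$, $10jD^2$ and $8\sum_k\|u_k\|^2$. The left side is nonincreasing in $k$, which finishes the proof. □

### 2.3 A lifting lemma

The next lemma realizes suitable nonexpansive data by the reflected resolvent of one convex function. We alternate between two copies of the space, and an extra coordinate separates the even steps from the odd ones.

**Lemma 2.4** *Let $\mathcal K$ be a Hilbert space, let $\eta>0$, and let $p_k,q_k\in\mathcal K$ for $0\le k<N$. Put $e_k=\|p_k\|^2-\|q_k\|^2$ and $\Omega_{ij}=\langle p_i,q_j\rangle-\langle q_i,p_j\rangle$. Assume that, for all indices,*

$$e_k\ge0,\qquad \|q_i-q_j\|\le\|p_i-p_j\|,\qquad|\Omega_{ij}|\le\eta+\tfrac12(e_i+e_j). \tag{7}$$

*Set $h=\sqrt{\eta/(4N)}$ and $t_k=(2N-k)h$, so that $t_0^2=N\eta$. In $\mathcal K\times\mathcal K\times\mathbb R$, define*

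$$\Lambda_kz=\begin{cases}(z,0,t_k),&k\text{ even},\\(0,z,-t_k),&k\text{ odd},\end{cases}\qquad Y_k=\tfrac12(\Lambda_kp_k+\Lambda_{k+1}q_k),$$

$$\ell_k(x)=\langle x,Y_k\rangle-e_k/8,\qquad \phi=\max\{0,\ell_0,\dots,\ell_{N-1}\}.$$

*Then $\min\phi^*=\phi^*(0)=0$, and $R^{\partial\phi^*}(\Lambda_kp_k)=\Lambda_{k+1}q_k$ for $0\le k<N$.*

**Proof** The first claim follows from $\phi\ge0=\phi(0)$. Put $X_i=\frac12(\Lambda_ip_i-\Lambda_{i+1}q_i)$ and $\bar t_i=(t_i+t_{i+1})/2\ge Nh$. The last coordinates of $X_i$ and $Y_j$ are $(-1)^i\bar t_i$ and $(-1)^jh/2$. Expanding gives $\ell_i(X_i)=e_i/8+\bar t_ih/2\ge0$ and

$$8\big(\ell_i(X_i)-\ell_j(X_i)\big)=\begin{cases}\|p_i-p_j\|^2-\|q_i-q_j\|^2,&i-j\text{ even},\\ e_i+e_j-2\Omega_{ij}+8\bar t_ih,&i-j\text{ odd}.\end{cases}$$

Both expressions are nonnegative by (7), since $8\bar t_ih\ge2\eta$. Thus $\ell_i$ is active at $X_i$, so $Y_i\in\partial\phi(X_i)$ and $X_i\in\partial\phi^*(Y_i)$. It follows that $R^{\partial\phi^*}(Y_i+X_i)=Y_i-X_i$. □

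## 3 Case 1: a subdifferential and a strongly monotone operator

### 3.1 Convergence rate

**Theorem 3.1** *Let $A$ be a subdifferential and let $B$ be maximal monotone and $\mu$-strongly monotone. Then (2) satisfies, for all $n\ge0$,*

$$\kappa\|u_n-u\|^2\le\tfrac14\big(\|v_n-v\|^2-\|v_{n+1}-v\|^2\big)\le D^2\sqrt{\frac{3+1/\kappa}{n+1}}.$$

**Proof** The first inequality is $\kappa\|u_n\|^2\le\alpha_n+\beta_n$. For the second, put $x=y_k+y_{k+1}$ and $c=a_k-a_{k+1}$. By (3),

$$x-c=2u_{k+1},\qquad v_{k+2}-v_k=x+c-2u_k.$$

Lemma 2.2 gives $\langle x,c\rangle\le2\alpha_k+d_{k,k+1}$. Since $\|x+c\|^2=4\|u_{k+1}\|^2+4\langle x,c\rangle$, we obtain

$$\|v_{k+2}-v_k\|^2\le8\|u_k\|^2+8\|u_{k+1}\|^2+16\alpha_k+8d_{k,k+1}.$$

Lemma 2.1 now yields $(n+1)\|v_{n+2}-v_n\|^2\le(12+4/\kappa)D^2$. Finally,

$$\|v_n\|^2-\|v_{n+1}\|^2\le\|v_n\|^2-\|v_{n+2}\|^2\le2D\|v_{n+2}-v_n\|.\qquad\square$$

**Remark** For $A=0$ and $B=T$, the middle term equals $\lambda\langle T_\lambda v_n,J_\lambda^Tv_n-v\rangle$. This is the scalar product whose average is bounded in [5, Theorem 4.2].

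### 3.2 Tightness

**Theorem 3.2** *For every $\kappa>0$ and $n\ge1$, there is an instance of Case 1 with $A=0$ and $D>0$ such that*

$$\|u_n-u\|\ge\frac{D}{10(1+\kappa)\,n^{1/4}}.$$

**Proof** Let $\omega=1/(1+\kappa)$. On $\ell^2(\mathbb N)\times\mathbb R$, the map $Q(z,x)=(-Sz,|z(0)|)$ is nonexpansive and fixes $0$. Hence $Q=R^C$ for a maximal monotone operator $C$ [2, Chapter 23]. The operator $B=\kappa I+C((1+\kappa)\,\cdot)$ is maximal and $\kappa$-strongly monotone. It satisfies $J^B=\omega J^C$, so $R^B=\omega Q-(1-\omega)I$.

Put $G=(1-\omega)I+\omega S$. The orbit of $(z_0,0)$ is $v_k=((-1)^kG^kz_0,x_k)$, where

$$x_{k+1}+(1-\omega)x_k=\omega r_k,\qquad r_k=|(G^kz_0)(0)|.$$

The last coordinate of $u_k$ is $\zeta_k=(x_k+x_{k+1})/2$. Therefore $2\zeta_{n+1}+2(1-\omega)\zeta_n=\omega(r_n+r_{n+1})$, and

$$\max\{\|u_n\|,\|u_{n+1}\|\}\ge\omega r_n/4.$$

Let $\nu(t)=\binom nt\omega^t(1-\omega)^{n-t}$ and $z_0=\nu/\|\nu\|$, so that $D=1$ and $r_n=\|\nu\|$. By Chebyshev's inequality, $\nu$ gives mass at least $3/4$ to the at most $3\sqrt n$ integers with $|t-n\omega|<\sqrt n$. Cauchy–Schwarz then gives $r_n\ge\frac{\sqrt3}4n^{-1/4}$.

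If the maximum is attained at $n$, we are done. Otherwise start the orbit at $v_1$, whose norm is at most 1. □

## 4 Case 2: a convex and a strongly convex function

### 4.1 Convergence rate

**Theorem 4.1** *Let $A$ and $B$ be subdifferentials, with $B$ $\mu$-strongly monotone. Then (2) satisfies, for all $n\ge0$,*

$$\|u_n-u\|\le\frac{D}{\sqrt{\kappa(n+1)}}\Big(\frac65\ln(n+1)+2+\frac2{\sqrt\kappa}\Big).$$

**Proof** Put $\bar u_j=\frac1j\sum_{t=0}^{j-1}u_{n+2t}$, so that $\bar u_1=u_n$ and

$$\bar u_j-\bar u_{2j}=\frac1{2j}\sum_{t=0}^{j-1}(u_{n+2t}-u_{n+2t+2j}).$$

By Cauchy–Schwarz, (6) and Proposition 2.3,

$$\|\bar u_j-\bar u_{2j}\|\le\frac{\|v_{n+2j}-v_n\|}{4\sqrt{\kappa j}}\le\frac{D}{4\sqrt{\kappa(n+1)}}\Big(\sqrt{11}+\sqrt{\frac2{\kappa j}}\Big).$$

Moreover, (6) gives $\|\bar u_j\|\le D/(2\sqrt{\kappa j})$. Let $m=\lceil\log_2(n+1)\rceil$. We sum the first estimate over $j=1,2,4,\dots,2^{m-1}$ and use the second at $j=2^m$:

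$$\|u_n\|\le\frac{D}{\sqrt{\kappa(n+1)}}\Big(\frac{\sqrt{11}}4m+\frac{1+\sqrt2}{2\sqrt\kappa}+\frac12\Big).$$

The claim follows from $m\le\log_2(n+1)+1$ and $\sqrt{11}/(4\ln2)<6/5$. □

### 4.2 Tightness

We imitate Example 1 with a subdifferential. The travelling unit vector is replaced by a wide profile with a logarithmic peak and a Lipschitz autocorrelation. Its differences form a damped discrete Hilbert kernel.

**Lemma 4.2** *Let $n\ge1$ and $\tau=e^{-1/n}$, and let $x$ range over $\mathbb Z+\frac12$. For $t,l\in\mathbb Z$, put*

$$s_t=\sum_{x>|t|}\frac{\tau^x}x,\qquad\Gamma(l)=\sum_{t\in\mathbb Z}s_ts_{t+l}.$$

1. *On $t\ge0$, the sequence $s_t$ is positive, decreasing and log-convex, and $s_t\ge\ln(4n)-2t$.*
2. *$\Gamma(0)\le4n$.*
3. *$0\le\Gamma(l)-\Gamma(l+1)\le\pi^2/2$ for $l\ge0$.*

**Proof** For $t\ge0$ we have $s_t=\int_0^\tau\xi^{t-1/2}(1-\xi)^{-1}d\xi$, so log-convexity follows from Cauchy–Schwarz. Also $s_0=\ln\coth\frac1{4n}\ge\ln(4n)$ and $0<s_t-s_{t+1}\le2$. This proves part 1.

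For positive half-integers $x,x'$, exactly $2\min(x,x')$ integers satisfy $|t|<\min(x,x')$. Hence

$$\Gamma(0)=\sum_{x,x'>0}\frac{2\tau^{x+x'}}{\max(x,x')}\le4\sum_{x,x'>0}\frac{\tau^{x+x'}}{x+x'}=4\sum_{k\ge1}\tau^k\le4n.$$

For part 3, note that $s_{x-1/2}-s_{x+1/2}=\tau^{|x|}/x$. Therefore

$$C(l):=2\Gamma(l)-\Gamma(l-1)-\Gamma(l+1)=\sum_x\frac{\tau^{|x|+|x+l|}}{x(x+l)}.$$

In particular, $C(0)\le\sum_xx^{-2}=\pi^2$. For $l\ge1$, partial fractions and the substitution $x\mapsto-x-l$ give

$$C(l)=\frac2l\sum_x\frac{\tau^{|x|+|x+l|}}x=\frac2l\sum_{x>0}\frac{\tau^x}x\big(\tau^{x+l}-\tau^{|x-l|}\big)\le0.$$

Thus $\Gamma(l)-\Gamma(l+1)$ is nonincreasing for $l\ge0$. It starts at $C(0)/2$ and tends to zero. □

**Theorem 4.3** *Let $\kappa>0$, and let $E_n(\kappa)$ be the supremum of $\|u_n-u\|/D$ over all instances of Case 2 with $D>0$. Then*

$$E_n(\kappa)\ge\frac{\ln(4n)}{(1+\kappa)\sqrt{42n}}\qquad(n\ge1),$$

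*and*

$$\frac1{13}\le\liminf_{n\to\infty}\frac{\sqrt{\kappa n}}{\ln n}E_n(\kappa)\le\limsup_{n\to\infty}\frac{\sqrt{\kappa n}}{\ln n}E_n(\kappa)\le\frac65 .$$

**Proof** The upper bound follows from Theorem 4.1. We construct the example in three steps.

*Step 1: the orbit.* Let $\mathcal K=\ell^2(\mathbb Z)$ and $\rho=(\kappa-1)/(\kappa+1)$. Let $P$ multiply the coordinates $t<0$ by $\rho$ and leave the others unchanged. With $0^0=1$, define

$$c_t=\begin{cases}1,&t\ge0,\\ \rho^{-t-1}/\sqrt3,&t<0,\end{cases}\qquad z_k(t)=c_t\,s_{t+k+1-n}\quad(0\le k\le n).$$

For $0\le k<n$, set $p_k=Pz_k$ and $q_k=z_{k+1}$. Then $q_k$ is obtained from $p_k$ by dividing coordinate $0$ by $\sqrt3$ and applying the shift $S$. This operation is a linear contraction. So the first two conditions of (7) hold, and $e_k=\frac23s_{k+1-n}^2$.

*Step 2: the last condition of (7).* Since $\Omega$ is antisymmetric, we may take $i<j$. Put $I=i+1-n$ and $J=j+1-n$, so that $I<J\le0$, and let

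$$W_t=s_{I+t}s_{J+t+1}-s_{I+t+1}s_{J+t}.$$

Then

$$\Omega_{ij}=\sum_{t\in\mathbb Z}W_t-\sum_{t<0}(1-\rho c_t^2)W_t.$$

The first sum is $\Gamma(j-i+1)-\Gamma(j-i-1)$, which has absolute value at most $\pi^2$.

For $t<0$, log-convexity gives $W_t\ge0$. For $t\le0$, put $\xi_t=s_{I+t}$ and $\zeta_t=s_{J+t}-s_{I+t}\ge0$. As $\xi_t$ is increasing,

$$W_t=\xi_t\zeta_{t+1}-\xi_{t+1}\zeta_t\le\xi_{t+1}\zeta_{t+1}-\xi_t\zeta_t\qquad(t<0).$$

Hence $\sum_{t<0}W_t\le s_I(s_J-s_I)\le s_J^2/4$. Since $|1-\rho c_t^2|\le4/3$ for $t<0$, we conclude that

$$|\Omega_{ij}|\le\pi^2+s_J^2/3=\pi^2+e_j/2.$$

So Lemma 2.4 applies with $N=n$ and $\eta=\pi^2$.

*Step 3: the two functions.* Let $V$ be the subspace of triples $(z,z',0)$ with $z$ and $z'$ supported on $t<0$, and let $\Pi$ be the orthogonal projection onto $V$. Take

$$A=\partial(\phi\circ(-I)),\qquad B=\partial\big(\tfrac\kappa2\|\cdot\|^2+\iota_V\big).$$

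Both functions are minimized at $0$. We have $J^B=\Pi/(1+\kappa)$, and so $R^B(\Lambda_kz_k)=-\Lambda_kp_k$. By (4) and Lemma 2.4, $R^A(-\Lambda_kp_k)=\Lambda_{k+1}z_{k+1}$. Thus $v_k=\Lambda_kz_k$, $0\le k\le n$, is an orbit of (2). It satisfies

$$D^2\le\Gamma(0)+\pi^2n\le14n,\qquad\|u_n\|^2=\frac1{3(1+\kappa)^2}\sum_{t\ge0}\rho^{2t}s_t^2.$$

The term $t=0$ gives the first assertion. For the second, use $s_t\ge\ln(4n)-2t$, Fatou's lemma and $\sum_t\rho^{2t}=(1+\kappa)^2/(4\kappa)$. The lower limit is at least $1/\sqrt{168}>1/13$. □

**Remark** The example has two useful variants.

- **A finite-dimensional problem.** Restrict both functions to the span of the vectors $v_k$ and $\Pi v_k$, $k\le n$. This span contains all proximal points used to compute $u_n$, so they are unchanged. The bound thus holds in dimension at most $2n+2$, for a quadratic on a subspace plus a maximum of $n+1$ affine functions.
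- **One problem for infinitely many $n$.** Given $\epsilon_n\downarrow0$, choose increasing $n_i$ with $\epsilon_{n_i}\le4^{-i}$. Rescale the $n_i$-th example to $D=2^{-i}$ by replacing each function $F$ with $c^2F(\cdot/c)$, and take the Hilbert direct sum. All the functions are nonnegative and vanish at $0$, so this is again an instance of Case 2. Its error is not $O(\epsilon_nn^{-1/2}\ln n)$.

**Remark** Theorem 4.1 also covers the following situations.

- **The other order.** If the strongly monotone subdifferential is $A$, apply the theorem to $(w_k)$, which is an orbit of $R^B_\lambda R^A_\lambda$. This bounds the error of $y_n=J_\lambda^Aw_n$.
- **One smooth function.** If $B$ is the gradient of an $L$-smooth convex function, then (4) gives the same bound for $\lambda\|Bu_n-Bu\|$, with $\kappa=1/(\lambda L)$.
- **The model $\min f(x)+g(Mx)$.** The generalized ADMM with $\gamma=2$ is (2) with $A=\partial(f^*\circ(-M^T))$ and $B=\partial g^*$; see [5]. If $g$ is strongly convex, a Karush–Kuhn–Tucker point exists and the subproblems are solvable, the preceding item shows that the $g$-block iterate converges at rate $O(n^{-1/2}\ln n)$.

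## 5 Case 3: a single convex function

Let $T=\partial\theta$ and $y_n=J_\lambda^Tv_n=(v_n+v_{n+1})/2$. The residual $T_\lambda v_n$ need not tend to zero, as $\theta=\iota_{\{0\}}$ shows. We therefore measure accuracy at $y_n$. The Moreau envelope

$$\theta_\lambda(x)=\min_y\Big\{\theta(y)+\frac1{2\lambda}\|x-y\|^2\Big\}$$

has gradient $T_\lambda$ and the same minimum value as $\theta$.

### 5.1 Convergence rate

**Theorem 5.1** *Let $\theta$ be closed, proper and convex, with a minimizer $v$. Then (1) satisfies, for all $n\ge0$,*

$$\frac\lambda2\|T_\lambda y_n\|^2\le\theta_\lambda(y_n)-\min\theta\le\frac{5D^2}{\lambda(n+1)^{2/3}}.$$

**Proof** Normalize with $A=T$, $B=0$ and $\min\theta=0$. The first inequality follows from $\theta_1(y)=\theta(J^Ty)+\frac12\|T_1y\|^2$.

Put $x=((n+1)/11)^{1/3}$ and $j=\lceil x\rceil$. Since $b_k=0$, Proposition 2.3 gives $\|v_{n+2t}-v_n\|^2\le tD^2/x^3$ for all $t\ge0$. Choose $k\in\{n,n+2,\dots,n+2j-2\}$ with $\alpha_k$ smallest. Then

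$$\theta(y_k)\le\alpha_k\le\frac{\|v_n\|^2-\|v_{n+2j}\|^2}{4j}\le\frac{D\|v_{n+2j}-v_n\|}{2j}\le\frac{D^2}{2x^2}.$$

Also $\|y_n-y_k\|^2\le\|v_n-v_k\|^2\le D^2/x^2$, because $j-1\le x$. Hence

$$\theta_1(y_n)\le\theta(y_k)+\tfrac12\|y_n-y_k\|^2\le D^2/x^2.$$

It remains to note that $11^{2/3}<5$. □

### 5.2 Tightness

**Theorem 5.2** *For every $\lambda>0$ and all sufficiently large $n$, there is an instance of Case 3 with $D>0$ such that*

$$\theta_\lambda(y_n)-\min\theta\ge\frac{D^2}{100\,\lambda n^{2/3}},\qquad\|T_\lambda y_n\|\ge\frac{D}{50\,\lambda n^{1/3}}.$$

**Proof** Put $m=n^{1/3}$, $r=(m-1)/(m+1)$ and $c=r/\sqrt{1-r^2}$. In $\mathcal K=\ell^2(\mathbb N)\times\mathbb R$, let $\bar z=(0,\sqrt n)$. For $0\le k\le n+1$, define

$$x_k=r^{n-k},\qquad\sigma_k(t)=r^{|k+t-n|},\qquad z_k=\bar z+(\sigma_k,-cx_k).$$

We check (7) for $p_k=z_k$ and $q_k=z_{k+1}$, $0\le k\le n$. For $i,j\le n$,

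$$\langle\sigma_i,\sigma_j\rangle-\langle\sigma_{i+1},\sigma_{j+1}\rangle=x_ix_j=c^2(x_{i+1}x_{j+1}-x_ix_j).$$

So $\langle z_i-\bar z,z_j-\bar z\rangle$ is unchanged when both indices increase by one. Consequently $\|q_i-q_j\|=\|p_i-p_j\|$, and

$$\|z_k-\bar z\|^2=\frac{1+r^2}{1-r^2}=\frac{m^2+1}{2m},\qquad e_k=2\sqrt n\,c\,(x_{k+1}-x_k)=2mx_k. \tag{8}$$

The scalar coordinate contributes $m(x_i-x_j)$ to $\Omega_{ij}$, which is at most $(e_i+e_j)/2$ in absolute value. The remaining contribution is

$$\langle\sigma_i,\sigma_{j+1}-\sigma_j\rangle-\langle\sigma_j,\sigma_{i+1}-\sigma_i\rangle.$$

Its absolute value is at most 4, since $\|\sigma_k\|_\infty\le1$ and $\|\sigma_{k+1}-\sigma_k\|_1\le2$. Hence Lemma 2.4 applies with $N=n+1$ and $\eta=4$.

Take $\theta=\phi^*$. Then $v_k=\Lambda_kz_k$ is an orbit of (1), with $y_k=Y_k$ and $D^2=(5+o(1))n$.

Let $\psi(t)=r^{2t+1}/2$ and $\xi=((\psi,0),(\psi,0),0)$. Since $\sigma_k(t)\le x_kr^{-t}$,

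$$\langle\xi,Y_k\rangle=\tfrac12\langle\psi,\sigma_k+\sigma_{k+1}\rangle\le\frac{(1+r)x_k}{4(1-r)}=\frac{e_k}8.$$

Thus $\phi(\xi)=0$. As $\theta_1=(\phi+\frac12\|\cdot\|^2)^*$, we obtain

$$\theta_1(y_n)\ge\langle\xi,Y_n\rangle-\tfrac12\|\xi\|^2=\frac{r(1+r)}{4(1-r^3)}-\frac{r^2}{4(1-r^4)}=\Big(\frac5{96}+o(1)\Big)m.$$

Dividing by $D^2$ proves the first bound.

Since $\phi\ge\ell_0$, we have $\theta_1(y_0)\le\phi^*(Y_0)\le e_0/8=mr^n/4=o(1)$. By (8), each $Y_k$ lies at distance $(\frac12+o(1))\sqrt m$ from $\frac12(\bar z,\bar z,0)$. Convexity of $\theta_1$ therefore gives

$$\|T_1y_n\|\ge\frac{\theta_1(y_n)-\theta_1(y_0)}{\|y_n-y_0\|}\ge\Big(\frac5{96}+o(1)\Big)\sqrt m.$$

The second bound follows because $\sqrt5/96>1/50$. □

**Remark** The $L$-smooth convex functions $F$ are exactly the envelopes $\theta_{1/L}$ of closed proper convex functions [2, Theorem 18.15]. In these terms,

$$v_{n+1}=v_n-\tfrac2L\nabla F(v_n),\qquad y_n=v_n-\tfrac1L\nabla F(v_n).$$

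Theorems 5.1 and 5.2 thus show that gradient descent with steps $(2/L,\dots,2/L,1/L)$ has worst-case objective gap $\Theta(LD^2n^{-2/3})$.

## 6 Conclusions

At $\gamma=2$, the reflected resolvent of a convex function cannot sustain a rotation, but it can imitate a shift on a slowly moving profile. This leads to the sharp nonergodic orders $n^{-1/2}\ln n$ for PRSM with a convex and a strongly convex function, and $n^{-1/3}$ for the residual at the resolvent point of a single convex function. If the strongly convex term is replaced by a general strongly monotone operator, the order is $n^{-1/4}$. Our lower bounds use dimensions that grow with $n$. We have not determined the rates in a fixed dimension or the optimal leading constants.

## References

[1] J.-B. Baillon and G. Haddad, *Quelques propriétés des opérateurs angle-bornés et n-cycliquement monotones*, Israel J. Math., 26 (1977), pp. 137–150.

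[2] H. H. Bauschke and P. L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer, 2017.

[3] L. Briceño-Arias and F. Roldán, *Optimal leveraging of smoothness and strong convexity for Peaceman–Rachford splitting*, arXiv:2601.12190.

[4] P. L. Combettes, *The geometry of monotone operator splitting methods*, arXiv:2310.08443, Section 6.4.2.

[5] E. Corman and X. M. Yuan, *A generalized proximal point algorithm and its convergence rate*, SIAM J. Optim., 24 (2014), pp. 1614–1638. We refer to the version of July 4, 2013.

[6] D. Davis and W. Yin, *Faster convergence rates of relaxed Peaceman–Rachford and ADMM under regularity assumptions*, Math. Oper. Res., 42 (2017), pp. 783–805. Numbering follows arXiv:1407.5210.

[7] P. Giselsson, *Tight global linear convergence rate bounds for Douglas–Rachford splitting*, arXiv:1506.01556.

[8] N. J. A. Harvey, C. Liaw, Y. Plan and S. Randhawa, *Tight analyses for non-smooth stochastic gradient descent*, COLT, 2019.

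[9] J. Kim, *A proof of the exact convergence rate of gradient descent*, preprint, 2024.

[10] P. L. Lions and B. Mercier, *Splitting algorithms for the sum of two nonlinear operators*, SIAM J. Numer. Anal., 16 (1979), pp. 964–979.

[11] K. Liu and J. Hu, *Sharp last-iterate objective bounds for Douglas–Rachford splitting*, arXiv:2612.01305.

[12] R. D. C. Monteiro and C.-K. Sim, *Complexity of the relaxed Peaceman–Rachford splitting method for the sum of two maximal strongly monotone operators*, arXiv:1611.03567.

[13] R. T. Rockafellar, Convex Analysis, Princeton University Press, 1970.

[14] T. Rotaru, F. Glineur and P. Patrinos, *Exact worst-case convergence rates of gradient descent: a complete analysis for all constant stepsizes over nonconvex and convex functions*, arXiv:2406.17506.

[15] O. Shamir and T. Zhang, *Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes*, ICML, 2013.

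[16] A. B. Taylor, J. M. Hendrickx and F. Glineur, *Smooth strongly convex interpolation and exact worst-case performance of first-order methods*, Math. Program., 161 (2017), pp. 307–345.

[17] B. Wang, S. Ma, J. Yang and D. Zhou, *Relaxed proximal point algorithm: tight complexity bounds and acceleration without momentum*, INFORMS J. Optim., 8 (2026), pp. 141–162.
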